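# Square-Root Bounds for Variable-length Source Coding in Linear-Quadratic-Gaussian Control with a Memoryless Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Linear Quadratic Gaussian (LQG) control over a noiseless binary channel and ask what bitrate is needed when the encoder has no memory. Encoders with memory are known to come within a logarithmic term of the directed information bound $\mathcal R$. For every stabilizable $n$-dimensional plant with positive definite noise covariance and cost weights, we show that one fixed map from the current state into one prefix-free code attains rate $\mathcal R+O(\sqrt{nL}+L)$. Here $L$ is logarithmic in the dimension, the problem data, and the reciprocal of the excess control cost. The controller uses memory and private randomness, but the encoder needs no dither, clock, or filter. We then show for two families of plants that a square-root term is unavoidable, even with shared randomness, a clock, and no prefix constraint. For uniformly conditioned, fully actuated plants with $\ln n\ll\mathcal R/n\ll n$, the minimum rate is $\mathcal R+(2+o(1))\sqrt{V_0\mathcal R/n}$ nats, where $V_0$ is an explicit dispersion of order $n$. For $n$ copies of a scalar plant with nonzero pole and gain, at a fixed positive rate per copy, the gap to $\mathcal R$ lies between $c\sqrt n$ and $C\sqrt{n\ln n}$ for large $n$.

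## I. Introduction

In this paper we bound the bitrate needed to reach a prescribed LQG cost when the encoder sees the current state and remembers nothing. The setting is that of Cuvelier, Tanaka, and Heath [1], in which the encoder sends the controller one binary string of variable length per time step. They proved that the rate of prefix-free feedback is at least the minimum directed information (DI) $\mathcal R$, whatever randomness the two ends share. They closed by asking for bounds on fully time-invariant schemes, in which neither the quantizer nor the codebook changes.

The schemes known to approach $\mathcal R$ give the encoder access to the past. Typically it runs a copy of the controller's Kalman filter and quantizes the prediction error, so even a time-invariant quantizer is recentered at every step. We study time invariance in its strictest form, where the codeword is $a_t=f(x_t)$ for one fixed function $f$.

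We find that such an encoder still attains $\mathcal R$ to first order in high dimension. The second-order term, however, grows from a logarithm to a square root, and shared randomness does not prevent this. Our bounds therefore measure what the encoder's memory is worth.

### A. Literature Review

The DI bound and its near-achievability by dithered quantization are due to [2], with the multivariable case in [3]. A semidefinite program for $\mathcal R$ was derived in [4]. Lattice quantization of innovations approaches the bound at high rate without dither [5]. The time-invariant codec of [6] uses a dither and a filter at the encoder, and its gap is linear in the dimension. Using the strong functional representation lemma [7], the authors of [8] obtained a gap logarithmic in the DI over any finite horizon, with history-dependent encoders.

Work on encoders with little or no memory has concentrated on stability. A fixed quantizer with finitely many levels cannot stabilize an unstable plant with Gaussian noise in mean square [9]. Sahai and Mitter [10] stabilized scalar plants by sending random labels of quantization bins. Using the decoder's past as side information in the sense of Wyner and Ziv [11] is also an established idea in source coding; see, e.g., [12]. Our construction combines that idea with the Poisson matching lemma [13] and Newman's reduction of shared randomness [14]. What must be added is a way for an unstable loop to recover from decoding errors when the encoder can neither detect them nor count time.

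Square-root redundancy terms are known for coding with exogenous side information [15], [16]. Our high-resolution converse adapts the Slepian–Wolf phenomenon of [15] to the closed loop. At fixed resolution the side information is itself a product of the design. It can lie on a sparse codebook, and the controller can signal to the encoder through the plant. We give a separate argument for this case. Its anti-concentration step is in the spirit of the Gap-Hamming bound [17].

### B. Our contributions

1. For every plant in our model, a fixed deterministic encoder with a fixed prefix-free code achieves a nonasymptotic square-root gap to $\mathcal R$ (Theorem 1).
2. For uniformly conditioned, fully actuated plants at high dimension and high resolution, we determine the gap together with its constant. Shared randomness, a clock, and removal of the prefix constraint leave the constant unchanged (Theorem 6).
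3. For $n$ copies of a nondegenerate scalar plant at a fixed positive rate per copy, every memoryless encoder has a gap of at least $c\sqrt n$ for large $n$. This matches Theorem 1 up to a factor of order $\sqrt{\ln n}$ (Theorem 7).

### C. Notation

Information is measured in nats, so a string $a\in\{0,1\}^*$ of $\ell(a)$ bits counts as $\ell(a)\ln2$. We write $a^t=(a_0,\dots,a_t)$, $|x|$ for the Euclidean norm, $\|x\|_M^2=x^{\mathrm T}Mx$, and $\|M\|$ for the operator norm. Relative entropy is $\mathrm{KL}$, the quadratic Wasserstein distance is $\mathcal W$, and $\mathcal N(\cdot\,;m,X)$ is a Gaussian density. Auxiliary symbols in Sections III, IV-A, and IV-B are local to those parts.

## II. System Model and Problem Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,$$
with $(A,B)$ stabilizable. The noise $w_t\sim\mathcal N(0,W)$ is IID with $W\succ0$. The encoder and controller share an IID sequence $\{d_t\}$. The noise, the shared sequence, and the Gaussian initial state are independent. After receiving $a_t\in\{0,1\}^*$, the controller draws $u_t$ from a kernel depending on $(a^t,d^t,u^{t-1})$. We consider a permissive and a strict notion of an encoder without memory.

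*Assumption 1 (memoryless).* The codeword is drawn from a kernel $\mathbb P_{\mathrm E}[a_t\mid x_t,t,d_t]$ using fresh private randomness. There is no prefix constraint.

*Assumption 2 (static).* We have $a_t=f(x_t)$ for one measurable map $f$ with prefix-free range. The sequence $\{d_t\}$ is not used.

For weights $Q,R\succ0$, consider
$$\inf\ \limsup_{T\to\infty}\frac{\ln2}{T}\sum_{t<T}\mathbb E\,\ell(a_t)\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big]\le\gamma .$$
Call its value $\mathcal L_{\mathrm m}$ under Assumption 1 and $\mathcal L_{\mathrm s}$ under Assumption 2. Then $\mathcal L_{\mathrm m}\le\mathcal L_{\mathrm s}$, and the value for memoryless encoders under either prefix constraint of [1] lies between them.

Let $S$ be the stabilizing solution of the control Riccati equation, and put
$$M=B^{\mathrm T}SB+R,\quad K=-M^{-1}B^{\mathrm T}SA,\quad\Theta=K^{\mathrm T}MK,\quad\bar A=A+BK.$$
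Then $S=\bar A^{\mathrm T}S\bar A+K^{\mathrm T}RK+Q$. We assume $b=\gamma-\operatorname{Tr}(SW)>0$ and call $\|u_t-Kx_t\|_M^2$ the *excess cost* at time $t$. Completing the square shows that the expected cost of the first $T$ steps is
$$T\operatorname{Tr}(SW)+\sum_{t<T}\mathbb E\|u_t-Kx_t\|_M^2+\mathbb E\|x_0\|_{S-Q}^2-\mathbb E\|x_T\|_{S-Q}^2. \tag{1}$$
Thus a policy with average excess cost at most $b$ is feasible. Conversely, since $Q\succ0$, any feasible policy has $\mathbb E|x_T|^2$ bounded along some sequence $T\to\infty$. We call these horizons *admissible*. Along them the average excess cost is at most $b+o(1)$.

The DI bound is [1], [4]
$$\mathcal R=\inf\Big\{\tfrac12\ln\frac{\det(APA^{\mathrm T}+W)}{\det P}:\ 0\prec P\preceq APA^{\mathrm T}+W,\ \operatorname{Tr}(\Theta P)\le b\Big\}. \tag{2}$$
To handle codewords without a prefix constraint, we use the probability mass function $\nu(a)=2^{-\ell(a)}/[(\ell(a)+1)(\ell(a)+2)]$. For any random string $a$,
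$$H(a)\le\mathbb E[-\ln\nu(a)]\le\mathbb E\,\ell(a)\ln2+2\ln(\mathbb E\,\ell(a)+2). \tag{3}$$

## III. Upper bound

Let $P^*$ be feasible in (2) with objective at most $\mathcal R+\frac12$. Put $P=\frac n{n+1}P^*$ and $P_+=APA^{\mathrm T}+W$. Then $P\preceq P_+$, $\operatorname{Tr}(\Theta P)\le\frac n{n+1}b$, and $\mathcal R_P:=\frac12\ln\det(P_+P^{-1})\le\mathcal R+1$. Let $\Sigma$ solve $\Sigma=\bar A(\Sigma-P)\bar A^{\mathrm T}+P_+$, and define
$$\Xi=(I-P_+^{-1}P)(I-\Sigma^{-1}P_+),\qquad V=\operatorname{Tr}\Xi-\tfrac12\operatorname{Tr}\Xi^2,$$
$$\kappa=\max\{2,\,n,\,\gamma,\,\mathcal R,\,\ln(1/b),\,\|A\|,\|B\|,\|R\|,\|R^{-1}\|,\|Q^{-1}\|,\|W^{-1}\|\}.$$

**Theorem 1.** *There are absolute constants $c,c'$ such that, with $L=\max\{0,\ln(1/b)\}+c\ln\kappa$,*
$$\mathcal L_{\mathrm s}\le\mathcal R+\sqrt{2VL}+c'L .$$
*Moreover, $V\le\min\{n/2,\ 2\mathcal R+2\}$. The controller may be taken time-invariant and privately randomized.*

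Theorem 1 follows from Lemmas 2–5. For a large absolute constant $c_1$, take $c=5c_1$ and
$$\eta=\kappa^{-c_1},\qquad N=\lceil\eta^{-2}\max\{1,1/b\}\rceil,\qquad J=N^5,\qquad\rho^2=3\kappa^2(n+L).$$
Then $4(N+1)e^{-L}\le\eta^2$ and $\ln N\le L$.

The symbol $\Lambda$ denotes a power of $\kappa L$ whose exponent is absolute, does not depend on $c_1$, and may change between occurrences. Since $L\le(1+5c_1)\kappa$, we can fix $c_1$ at the end so that $\Lambda\eta\le1$ for any prescribed exponent.

### A. The Gaussian reference loop

Let $\Gamma=(P^{-1}-P_+^{-1})^{1/2}$ and let $z_t\sim\mathcal N(0,I)$ be IID. The *reference loop* is the test channel of [4]:
$$v_t=\Gamma x_t+z_t,\quad\hat x_t=y_t+P\Gamma(v_t-\Gamma y_t),\quad u_t=K\hat x_t,\quad y_{t+1}=\bar A\hat x_t. \tag{4}$$
In its stationary version, $x_t-y_t\sim\mathcal N(0,P_+)$ is independent of $y_t$, the error $e_t=x_t-\hat x_t\sim\mathcal N(0,P)$ is independent of $\hat x_t$, and $x_t\sim\mathcal N(0,\Sigma)$.

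This loop has cost at most $\gamma$, so $W\preceq P_+\preceq\Sigma\preceq\kappa^2I$. Also $\|S\|\le\kappa^2$ and $K^{\mathrm T}RK\preceq S$, so $K$, $M$, and $\Theta$ have norm at most $\Lambda$.

Let $\pi(\cdot\mid x)$ be the stationary law of $\hat x_t$ given $x_t=x$. In the *resampled loop*, the controller draws $\hat x_t$ afresh from $\pi(\cdot\mid x_t)$ and applies $K\hat x_t$. Its state is a Gauss–Markov chain with stationary law $\mathcal N(0,\Sigma)$.

**Lemma 2.** *Condition either stationary loop on $x_0=x$. For $t\ge1$, the law of $x_t$ is within $\Lambda(1+|x|)e^{-t/\Lambda}$ of $\mathcal N(0,\Sigma)$ in total variation. In the reference loop, $\mathbb E\|e_t\|_\Theta^2\le\operatorname{Tr}(\Theta P)+\Lambda|x|^2e^{-t/\Lambda}$ for $t\ge0$.*

*Proof.* Suppose $X\succeq FXF^{\mathrm T}+Y$, where $X$ and $Y$ have eigenvalues in $[1/\Lambda,\Lambda]$. Then $\|F^t\|\le\Lambda e^{-t/\Lambda}$. This applies to three matrices:

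- $\bar A^{\mathrm T}$, with $(X,Y)=(S,Q)$;
- the transition matrix $APP_+^{-1}$ of $x_t-y_t$, with $(P_+,W)$;
- the transition matrix of the resampled loop, with $(\Sigma,W)$.

In the reference loop, $\mathbb E[e_0\mid x_0]=P\Sigma^{-1}x_0$ and $x_{t+1}=\bar Ax_t-BKe_t+w_t$. Hence the conditional means of $e_t$ and $x_t$ are linear in $x_0$, with coefficients of norm at most $\Lambda e^{-t/\Lambda}$. Gaussian conditioning reduces covariance, which proves the second claim.

In either loop, $x_t$ has conditional law $\mathcal N(H_tx,\Sigma-H_t\Sigma H_t^{\mathrm T})$, where $\|H_t\|\le\Lambda e^{-t/\Lambda}$ and the covariance is at least $W$. Its relative entropy from $\mathcal N(0,\Sigma)$ is therefore at most $\Lambda\|H_t\|^2(1+|x|^2)$. Pinsker's inequality proves the first claim. ∎

An encoder with memory can compute $y_t$. With shared randomness it can then convey $v_t$ at rate $\mathcal R+O(\ln(2+\mathcal R))$ by [7]. The next lemma does without $y_t$.

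**Lemma 3.** *There is a random codebook $\omega$ with the following properties. From $(x,\omega)$, an encoder produces a vector $v$ and a word in a fixed prefix-free set. From this word, $y$, and $\omega$, a decoder produces a vector or an erasure.*

*(a) For each $x$, $v\sim\mathcal N(\Gamma x,I)$ and the word has length at most $\Lambda(1+|x|^2)$.*

*(b) For each $(x,y)$, the decoder produces a vector other than $v$ with probability at most $N^{-2}$.*

*(c) If $(x,y)$ has its stationary law and is independent of $\omega$, the decoder produces $v$ with probability at least $1-2e^{-L}$. The mean length is then at most $\mathcal R+\sqrt{2VL}+O(L)$ nats.*

*Proof.* In the stationary loop, let $g=(I+\Gamma P_+\Gamma)^{-1/2}(v-\Gamma y)\sim\mathcal N(0,I)$ and
$$\imath=\ln\frac{\mathcal N(v;\Gamma x,I)}{\mathcal N(v;\Gamma y,I+\Gamma P_+\Gamma)}=\mathcal R_P+\frac{|g|^2-|z|^2}2,\qquad\bar\imath=\mathbb E[\imath\mid x,v].$$
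We have $\operatorname{Cov}(x-y\mid x)=P_+-P_+\Sigma^{-1}P_+$ and $\Gamma(I+\Gamma P_+\Gamma)^{-1}\Gamma=P_+^{-1}(P_+-P)P_+^{-1}$. Thus $\operatorname{Cov}(g\mid x,v)$ has the same eigenvalues as $\Xi$, and
$$\operatorname{Var}(\imath-\bar\imath)=\tfrac n2-\tfrac12\operatorname{Tr}(I-\Xi)^2=V.$$
This gives $V\le n/2$. Also $V\le\operatorname{Tr}\Xi\le\operatorname{Tr}(I-P_+^{-1}P)\le2\mathcal R_P$.

Up to a constant, $\imath-\bar\imath$ equals $\frac12|g|^2-\frac12|\mathbb E[g\mid x,v]|^2$. It is therefore a centered Gaussian quadratic form with eigenvalues in $[-\frac12,\frac12]$. Its log moment generating function at $s\in(0,1)$ is at most $Vs^2/(2(1-s))$, which gives [18, Sec. 2.4]
$$\mathbb P[\imath-\bar\imath>\sqrt{2VL}+L]\le e^{-L}. \tag{5}$$

Following [13], let $\omega$ be a unit-intensity Poisson process $\{(v_i,s_i)\}$ on $\mathbb R^n\times\mathbb R_+$. Mark each point independently with an infinite string of fair bits and with $\lceil2\log_2N\rceil$ fair check bits. The encoder selects the point minimizing $s_i/\mathcal N(v_i;\Gamma x,I)$ and calls its location $v$. It computes
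$$k=\big\lceil\max\{0,\ \bar\imath(x,v)+\sqrt{2VL}+2L\}/\ln2\big\rceil .$$
It sends a self-delimiting description of $k$ using $O(\ln(k+2))$ bits, then the first $k$ bits of the string, then the check bits.

Among the points whose strings match, the decoder selects the one minimizing $s_i/\mathcal N(v_i;\Gamma y,I+\Gamma P_+\Gamma)$. It declares an erasure if the check bits disagree. Almost surely, these minima exist for all arguments, and we break ties in a fixed way. The check bits give (b).

The encoder's minimum is a unit exponential variable $E$, independent of $v\sim\mathcal N(\Gamma x,I)$. Given the selected point, the remaining points form a Poisson process on a subset of $\mathbb R^n\times\mathbb R_+$. On average, at most $Ee^{\imath}$ of them precede it in the decoder's order, and each matches with probability $2^{-k}$. Given $(x,y,v)$, a wrong point is therefore selected with probability at most $2^{-k}e^{\imath}$. With (5), this gives the probability in (c).

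The mean length follows from Jensen's inequality and $\mathbb E\max\{0,-\bar\imath\}\le\mathbb Ee^{-\imath}=1$. Finally, $|\mathbb E[g\mid x,v]|^2\le\|x\|_{\Sigma^{-1}}^2+|z|^2$. Hence $\bar\imath\le\mathcal R_P+\frac n2+\frac12\|x\|^2_{\Sigma^{-1}}$, which proves (a). ∎

### B. The static encoder and its controller

The *ideal run from $x$* is the stationary reference loop conditioned on $x_0=x$, with $v_1,\dots,v_N$ generated by independent codebooks. It always uses the true $v_t$. We say it *fails* if, at some $t\le N$, $|x_t|>\rho$, or $|\hat x_t|>\rho$, or the decoder of Lemma 3 does not produce $v_t$.

For $x\sim\mathcal N(0,\Sigma)$, the failure probability is at most $4(N+1)e^{-L}\le\eta^2$. Let $\mathcal G$ be the set of $x$ from which it is at most $\eta$. Then $\mathcal G$ lies in the ball of radius $\rho$, and by Markov's inequality its $\mathcal N(0,\Sigma)$ measure is at least $1-\eta$.

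**Encoder.** Fix codebooks $\omega_1,\dots,\omega_J$ and a small $h>0$. The *label* of $x$ is $j(x)=1+(\lfloor x^{(1)}/h\rfloor\bmod J)$, where $x^{(1)}$ is the first coordinate. The first bit of each packet gives its type.

- If $x\in\mathcal G$ and $j(x)>\lceil\eta J\rceil$, send a *short* packet. It contains $j(x)$ and the word of Lemma 3 for the codebook $\omega_{j(x)}$.
- Otherwise send a *long* packet. It states whether $x\in\mathcal G$ and whether $|x|>\rho$, and describes a nearest grid point $\bar x$ by self-delimiting integers.

This encoder satisfies Assumption 2. Choose the grid so that $|x-\bar x|\le1$ and $\|x-\bar x\|_{P^{-1}}\le N^{-2}$. Since $P\succeq e^{-2\mathcal R_P}W$, long packets can be given length at most $\Lambda(1+|x|^2)$.

Replacing $x$ by $\bar x$ in $\mathcal N(\Gamma x,I)$ or in $\pi(\cdot\mid x)$ produces relative entropy at most $\frac12\|x-\bar x\|^2_{P^{-1}}$. The change in total variation is thus at most $N^{-2}/2$.

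**Controller.** The controller alternates between *searches* and *runs*.

During a search it applies $u=0$ on a short packet. On a long packet with $x\notin\mathcal G$, it draws $\hat x\sim\pi(\cdot\mid\bar x)$ and applies $K\hat x$. A long packet with $x\in\mathcal G$ ends the search and is step $0$ of a run, with $\hat x_0\sim\pi(\cdot\mid\bar x)$.

At later steps of a run it updates $\hat x_t$ by (4). It decodes $v_t$ from a short packet, or draws $v_t\sim\mathcal N(\Gamma\bar x,I)$ on a long packet. Step $t$ is the *last* step if $t=N$, an erasure occurs, $|x_t|>\rho$, or $|\hat x_t|>\rho$. At the last step the controller applies $u=0$, and a search follows. Earlier steps are *regular* and use $u_t=K\hat x_t$. Every regular step has excess cost and packet length at most $\Lambda$, even after an undetected decoding error.

Let $R_1=\mathcal R+\sqrt{2VL}+O(L)$ be the bound of Lemma 3(c) plus the length of the type bit and the label.

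**Lemma 4.** *The codebooks can be chosen so that the following holds for all small $h$. There is a set $\mathcal B\subset\mathcal G$ with $\kappa^{n/2}\operatorname{vol}(\mathcal B)\le N^{-2}$ such that, in a run started from $x\in\mathcal G\setminus\mathcal B$, the regular steps have*

- *expected number at least $N(1-3\eta)$,*
- *expected total excess cost at most $N\operatorname{Tr}(\Theta P)+\Lambda$, and*
- *expected total packet length at most $N(R_1+\Lambda\eta)$ nats.*

*Proof.* First let the codebooks be independent and random, and replace the labels at steps $1,\dots,N$ by independent uniform labels. We can couple the run with the ideal run until its last step, unless a label repeats, an undetected error occurs, or rounding changes a sample. These events have total probability at most $3/N$, so they contribute at most $\Lambda$ to each expectation.

By the definition of $\mathcal G$, the expected number of regular steps is at least $N(1-2\eta)$. Lemma 2 gives the cost bound. In the ideal run, the conditional mean packet length given $x_t$, multiplied by $1\{|x_t|\le\rho\}$, is a fixed function of $x_t$ bounded by $\Lambda$. Its stationary mean is at most $R_1+3\eta\Lambda$. Lemma 2 therefore also gives the length bound.

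Next, condition on the codebooks, keeping the labels random. Changing one codebook matters only if its label is drawn, so it changes each of the three expectations by at most $(N/J)N\Lambda$. By the bounded differences inequality [18, Thm. 6.2], each deviates from its mean by more than $1$ with probability at most $2e^{-2N/\Lambda^2}$. We have $\kappa^{n/2}\operatorname{vol}(\mathcal G)\le e^\Lambda$ and $N\ge\eta^{-2}$. By Fubini's theorem, some choice of codebooks confines all such deviations to a set of starting points of volume at most $\frac12\kappa^{-n/2}N^{-2}$. Fix this choice.

Finally, restore the true labels. With the labels frozen at $\mathbf j=(j_1,\dots,j_N)$, the states $x_1,\dots,x_N$ have a joint density; use $u=0$ after the last step. Each expectation then has the form $\int\phi_{\mathbf j}$ for an integrable function $\phi_{\mathbf j}$ on $\mathbb R^{nN}$. With the true labels it equals
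$$\sum_{\mathbf j}\int\phi_{\mathbf j}\prod_{t=1}^N1\{j(x_t)=j_t\}.$$
As $h\to0$, each integral tends to $J^{-N}\int\phi_{\mathbf j}$. This is immediate when $\phi_{\mathbf j}$ is the indicator of a box, and follows in general by density in $L^1$. So the expectations converge to their values under random labels for each starting point, and hence in measure on $\mathcal G$. ∎

**Lemma 5.** *Let $h$ be small enough, and condition on the past before a search whose first state is $x$. The sum of $1+|x_t|^2$ over the search, including the step that ends it, has mean at most $\Lambda(\eta^{-1}+\mathbb E|x|^2)$.*

*Proof.* Until it hits $\mathcal G$, the state follows the resampled loop with rounding. Consider that loop without stopping, started from a point $x$. Rounding adds a perturbation of size at most $\Lambda$ per step. By Lemma 2 and its proof, for some $\Lambda_0\le\Lambda$,
$$\mathbb E|x_m|^2\le\Lambda_0+\Lambda_0e^{-m/\Lambda_0}|x|^2,\qquad\mathbb P[x_m\notin\mathcal G]\le\eta+\frac m{N^2}+\Lambda_0(1+|x|)e^{-m/\Lambda_0}.$$
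Put $\Phi(x)=8\Lambda_0+|x|^2$. For a suitable $m\le\Lambda$ and all $x$, these bounds give $\mathbb E[\Phi(x_m)1\{x_m\notin\mathcal G\}]\le\Phi(x)/2$. Summing over blocks of $m$ steps, the sum of $1+|x_t|^2$ up to the first visit to $\mathcal G$ has mean at most $\Lambda\Phi(x)$.

Truncate the search at a finite time. Let $Y$ be the sum in the lemma and $n_{\mathcal G}$ the number of visits to $\mathcal G$. After a visit that does not end the search, the next state has second moment at most $\Lambda$. Hence
$$\mathbb EY\le\Lambda(1+\mathbb E|x|^2+\mathbb En_{\mathcal G}).$$

Given the past, each state is $\mathcal N(\mu,W)$ for some $\mu$. The functions $1_{\mathcal G}\,\mathcal N(\cdot\,;\mu,W)$ form a precompact family in $L^1$, so the averaging over labels in Lemma 4 holds uniformly in $\mu$. The conditional probability that a step ends the search is thus at least $\eta$ times the conditional probability of $\mathcal G$, minus some $\epsilon_h\to0$. Summing over steps gives $1\ge\eta\,\mathbb En_{\mathcal G}-\epsilon_h\mathbb EY$. Combine the two inequalities for small $h$ and remove the truncation. ∎

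*Proof of Theorem 1.* Apply $u_0=0$ and begin a search. Its expected total cost and length are finite.

Call a run together with the following search a *cycle*, and condition on the history at its start. The last state of the run has norm at most $\Lambda$ plus the largest norm of the $N$ noise vectors. Its second moment is therefore at most $\Lambda$. By Lemma 5, the steps that are not regular contribute at most $\Lambda/\eta$ to the cycle's expected excess cost and length. Each state has conditional density at most $\kappa^{n/2}$, so the next run starts in $\mathcal B$ with probability at most $(\Lambda/\eta)N^{-2}\le1/N$.

Let $m_T$ be the expected number of cycles begun before time $T$. On average at most $1+m_T/N$ of them start in $\mathcal B$, and the regular steps of each such cycle contribute at most $N\Lambda$. All these cycles together contain at most $T+N$ regular steps. Lemma 4 then gives $\limsup m_T/T\le(1+\Lambda\eta)/N$.

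Since $1/N\le\eta^2b$, the average excess cost is at most
$$(1+\Lambda\eta)\Big(\operatorname{Tr}(\Theta P)+\frac{\Lambda}{\eta N}\Big)\le(1+\Lambda\eta)\Big(\frac n{n+1}+\Lambda\eta\Big)b .$$
The rate is at most $(1+\Lambda\eta)(R_1+\Lambda\eta)$. For large $c_1$ these bounds are at most $b$ and $R_1+1$, respectively. By (1), the policy is feasible. ∎

## IV. Lower bounds

### A. The exact gap at high resolution

Let $\Sigma_0=\bar A\Sigma_0\bar A^{\mathrm T}+W$ be the state covariance under full-information control, and put
$$V_0=\tfrac12\big(n-\operatorname{Tr}[(\Sigma_0^{-1}W)^2]\big).$$
This is the sum of the Gaussian channel dispersions [19] of the modes that carry $x_{t-1}$ to $x_t$ in that loop. For $n$ copies of a scalar plant with closed-loop pole $\bar\alpha$, it equals $n(\bar\alpha^2-\bar\alpha^4/2)$.

**Theorem 6.** *Consider plants of dimension $n\to\infty$ with $\Theta\succ0$, for which $A,B,R,R^{-1},Q^{-1},W,W^{-1},S$, and $\Theta^{-1}$ have uniformly bounded norms. Let $b=e^{-L}$, where $L/\ln n\to\infty$ and $L/n\to0$. Then $V_0$ is of order $n$, and both $\mathcal L_{\mathrm m}$ and $\mathcal L_{\mathrm s}$ equal*
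$$\mathcal R+(1+o(1))\sqrt{2V_0L}\;=\;\mathcal R+(2+o(1))\sqrt{V_0\mathcal R/n}.$$

*Proof.* Constants here depend only on the assumed norm bounds. As in Lemma 2, $\|\bar A^t\|\le Ce^{-t/C}$, so $\Sigma_0$ is bounded. Since $\Theta\preceq A^{\mathrm T}SA$ and $\bar A=(I+BR^{-1}B^{\mathrm T}S)^{-1}A$, the inverse of $\bar A$ is bounded. Thus $\Sigma_0\succeq(1+c)W$, and $V_0$ is of order $n$.

The matrix $P^*=(b/n)\Theta^{-1}$ is feasible in (2) for large $n$. Comparing its objective with the lower bound from $\det(APA^{\mathrm T}+W)\ge\det W$ and the AM–GM inequality gives
$$\mathcal R=\tfrac12\ln\det(W\Theta)+\tfrac n2\ln(n/b)+O(b). \tag{6}$$
Hence $2\mathcal R/n\sim L$. With this $P^*$ in Theorem 1, we have $\ln\kappa=O(\ln n)$ and $\|\Xi-(I-\Sigma_0^{-1}W)\|\to0$. Therefore $V\sim V_0$, which proves the upper bound.

For the lower bound, fix a feasible policy under Assumption 1. We may assume that its rate is at most $\mathcal R+n$.

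*Step 1: comparison with the full-information loop.* Let $x^*_{t+1}=\bar Ax^*_t+w_t$, with an independent $x_0^*\sim\mathcal N(0,\Sigma_0)$. The difference $e_t=x_t-x_t^*$ satisfies $e_{t+1}=\bar Ae_t+B(u_t-Kx_t)$.

Take a large admissible $T$ and an independent $\tau$ uniform on $\{1,\dots,T-1\}$. Write $x,a,e$ for the values at time $\tau$, and set
$$y=\bar Ax^*_{\tau-1},\qquad w=w_{\tau-1},\qquad Z=(\tau,d_\tau),\qquad\hat x=\Theta^{-1}K^{\mathrm T}Mu_\tau .$$
The vector $K\hat x$ is the $M$-orthogonal projection of $u_\tau$ onto the range of $K$. This fact and the stability of $\bar A$ give
$$\mathbb E\|x-\hat x\|_\Theta^2\le(1+1/n)b,\qquad\mathbb E|e|^2\le Cb. \tag{7}$$

Let $\Omega$ contain $Z$, everything determined before $w$ is drawn, and the controller's private randomness at time $\tau$. Then $y$ and $e$ are functions of $\Omega$, and $\hat x$ is a function of $(a,\Omega)$. Under the true law $\mathbb P$ we have $x=y+e+w$. Let $\mathbb Q$ be the law of $(\Omega,x,a)$ when instead $x=y+w$, with the encoder and the map $\hat x$ unchanged. The two laws are within $C\sqrt b$ in total variation. Under $\mathbb Q$, the pair $(x,y)$ is Gaussian, and $y$ is independent of $(a,Z)$ given $x$.

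On $\{|e|\le1\}$, the conditional $k$th moment of $d\mathbb Q/d\mathbb P$ given $\Omega$ is at most $e^{Ck^2}$. Apply Hölder's inequality with $k=\sqrt L$, together with (7) and Markov's inequality. The event
$$\mathcal E=\{|x-\hat x|\le1,\ |x|+|y|\le C\sqrt n\}$$
then satisfies $\mathbb Q[\mathcal E^c]\le\epsilon:=e^{-L+C\sqrt L}$.

*Step 2: two counting bounds.* Write $p(x)=\mathcal N(x;0,\Sigma_0)$ and $p(x|y)=\mathcal N(x;y,W)$. Let $g$ be the density of $\mathcal N(0,(b/n)\Theta^{-1})$. Define
$$m=\int_{|x'-x|\le2}\mathbb P_{\mathrm E}[a|x',Z]\,p(x')\,dx',$$
$$s=\int_{|x'-\hat x|\le1}\mathbb P_{\mathrm E}[a|x',Z]\,p(x'|y)\,dx',\qquad q=\int\mathbb P_{\mathrm E}[a|x',Z]\,p(x'|y)\,dx'.$$
The quantity $m$ depends only on $(x,a,Z)$, while $s$ and $q$ depend only on $(a,\Omega)$. On $\mathcal E$, the gradient of $\ln[p(x'|y)/p(x')]$ is $O(\sqrt n)$ for $|x'-x|\le2$. Hence
$$e^{-C\sqrt n}s\le m\,p(x|y)/p(x)\le e^{C\sqrt n}q. \tag{8}$$
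Conditioning on $\Omega$ and summing over $a$ gives
$$\mathbb Q\big[|x-\hat x|\le1,\ s<\epsilon\nu(a)\big]\le\epsilon,\qquad\mathbb Q\big[p(x|y)<\epsilon\,q\,g(x-\hat x)\big]\le\epsilon .$$
Put $\psi(x,a,Z)=\ln\frac{m}{\nu(a)p(x)}+C\sqrt n+L$. By (8), each of the following holds with $\mathbb Q$-probability at least $1-2\epsilon$:
$$-\ln p(x|y)\le\psi, \tag{9}$$
$$\psi\le-\ln\nu(a)-\ln g(x-\hat x)+2C\sqrt n+2L. \tag{10}$$

*Step 3: the encoder must cover the upper tail.* Choose coordinates in which $W=I$ and $\Sigma_0^{-1}=\operatorname{diag}(1-\rho_i^2)$. Under $\mathbb Q$ and given $x$, the coordinates of $x-y$ are independent $\mathcal N(\mu_i,\rho_i^2)$. The means $\mu_i$ are themselves independent $\mathcal N(0,1-\rho_i^2)$. The conditional variance of $-\ln p(x|y)$ is therefore
$$V(x)=\sum_i(\rho_i^2\mu_i^2+\rho_i^4/2),$$
and its mean is $V_0$. Call $x$ *typical* if $|\mu|^2\le2n$ and $|V(x)-V_0|\le n^{2/3}$. This fails with probability $O(e^{-cn^{1/3}})$.

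Let $\phi(x)=\mathbb E_{\mathbb Q}[-\ln p(x|y)\mid x]$. For typical $x$, the conditional log moment generating function of $-\ln p(x|y)-\phi(x)$ is $\lambda^2V(x)/2+O(n|\lambda|^3)$ for $|\lambda|\le\frac12$. Fix $\zeta\in(0,1)$. The Gärtner–Ellis theorem [20], at speed $L$, gives for large $n$
$$\mathbb Q\big[-\ln p(x|y)>\phi(x)+(1-\zeta)\sqrt{2V_0L}\ \big|\ x\big]\ge e^{-(1-\zeta)L}.$$
This is uniform over typical $x$, since the theorem applies along any sequence of them.

Given $x$, the variable $\psi$ is independent of $y$. By (9), the event that $x$ is typical and $\psi\le\phi(x)+(1-\zeta)\sqrt{2V_0L}$ has probability at most $2\epsilon e^{(1-\zeta)L}=o(n^{-10})$. Combine this with (10) and (6). Outside an event of probability $o(n^{-10})$ under $\mathbb Q$, and hence also under $\mathbb P$,
$$-\ln\nu(a)+\frac n{2b}\|x-\hat x\|_\Theta^2\ \ge\ \mathcal R+\chi(x)+(1-\zeta)\sqrt{2V_0L}-O(\sqrt n+L), \tag{11}$$
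where $\chi(x)=\min\{2n,\ \frac12\mathbb E_{\mathbb Q}[\|x-y\|_{W^{-1}}^2\mid x]\}$.

The mean of $\chi$ is $n/2-o(1)$ under both laws. The left side of (11) is always nonnegative and the right side is $O(n^2)$, so the exceptional event is negligible. Take $\mathbb P$-expectations and use (3) and (7). The rate is at least $\mathcal R+(1-\zeta)\sqrt{2V_0L}-O(\sqrt n+L)$. The last term is $o(\sqrt{nL})$, and $\zeta$ is arbitrary. ∎

### B. A square-root gap at fixed resolution

Now let $A=\alpha I$, $B=\beta I$, and $W=I$, with $\alpha\beta\ne0$. Let $Q$ and $R$ be fixed positive multiples of $I$. Then $K=kI$, $\Theta=\theta I$ with $\theta>0$, and $\bar A=\bar\alpha I$ with $0<|\bar\alpha|<\min\{1,|\alpha|\}$. We also treat $M$ as a scalar.

Fix $D$ with $0<D<\sigma^2:=\alpha^2D+1$, and let $b=n\theta D$. By Minkowski's determinant inequality and AM–GM, $P=DI$ is optimal in (2). Thus $\mathcal R=\frac n2\ln(\sigma^2/D)$.

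**Theorem 7.** *There are $c,C>0$, depending only on the scalar plant, the weights, and $D$, such that for all large $n$,*
$$\mathcal R+c\sqrt n\ \le\ \mathcal L_{\mathrm m}\ \le\ \mathcal L_{\mathrm s}\ \le\ \mathcal R+C\sqrt{n\ln n}.$$

The upper bound is Theorem 1. The lower bound follows from Lemmas 8–11. The idea is that a nearly optimal codeword must be nearly independent of the controller's past. We show that their information density contains an inner product of two conditionally independent vectors, and that this inner product fluctuates by order $\sqrt n$.

We use four standard facts; see [21] for the first two.

- **(G1)** The Gaussian logarithmic Sobolev inequality states that $\mathrm{KL}(q\|\mathcal N(m,I/\lambda))\le\frac1{2\lambda}\int|\nabla\ln q+\lambda(\xi-m)|^2q$. It implies that the channel $x\mapsto\alpha x+\mathcal N(0,I)$ contracts relative entropy from $\mathcal N(m,DI)$ by the factor $\alpha^2D/\sigma^2$.
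- **(G2)** Talagrand's inequality states that $\mathcal W^2(q,\mathcal N(m,sI))\le2s\,\mathrm{KL}(q\|\mathcal N(m,sI))$.
- **(G3)** If $Y$ is $X$ plus independent $\mathcal N(0,sI)$ noise, then $\nabla\ln p(Y)=(\mathbb E[X|Y]-Y)/s$.
- **(G4)** For probability laws $p$ and $q$, $\mathbb E_p|\ln(p/q)|\le\mathrm{KL}(p\|q)+2$.

Fix a feasible policy of finite rate under Assumption 1, and define
$$\Delta=1+\limsup_T\frac1T\sum_{t<T}H(a_t|d_t)-\mathcal R .$$
Let $F_t=(t,a^{t-1},d^t,u^{t-1})$, $y_t=\mathbb E[x_t|F_t]$, and $\hat x_t=\mathbb E[x_t|F_t,a_t]$. Let $\delta_t$ be the mean relative entropy of the law of $x_t$ given $(F_t,a_t)$ from $\mathcal N(\hat x_t,DI)$. Put $\mu_t=\alpha x_{t-1}+\beta u_{t-1}$ and $\varsigma=(\sigma^2-\bar\alpha^2D)/(1-\bar\alpha^2)$. Note that $\varsigma>\sigma^2$.

For a large admissible $T$, let $\tau$ be independent and uniform on $\{2,\dots,T-1\}$. Put $Z=(\tau,d_\tau)$, and write $F,a,x,y,\hat x,\mu$ for the values at time $\tau$.

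**Lemma 8.** *We have $\Delta\ge1$ and, for all large admissible $T$,*
$$I(a;F|Z)+\mathbb E[\delta_\tau+\delta_{\tau-1}]+\mathbb E\,\mathcal W^2\big(\mathrm{law}(\mu|Z),\mathcal N(0,(\varsigma-1)I)\big)\le C\Delta .$$

*Proof.* The law of $x_t$ given $F_{t+1}$ is its law given $(F_t,a_t)$. Put $E_t=\mathbb E|x_t-\hat x_t|^2$ and $U_t=\mathbb E|u_t-k\hat x_t|^2$. The mean excess cost is then $\theta E_t+MU_t$, and $\mathbb E|x_t-y_t|^2=\alpha^2E_{t-1}+n$.

Let $\delta_t^-$ be the mean relative entropy of the law of $x_t$ given $F_t$ from $\mathcal N(y_t,\sigma^2I)$. Both $\delta_t$ and $\delta_t^-$ are finite for $t\ge1$. Writing them in terms of differential entropies gives
$$I(x_t;a_t|F_t)=\mathcal R+\delta_t-\delta_t^-+\frac{\alpha^2E_{t-1}+n}{2\sigma^2}-\frac{E_t}{2D}.$$
By (G1), $\delta_{t+1}^-\le(1-\sigma^{-2})\delta_t$. Also $H(a_t|d_t)\ge I(a_t;F_t|d_t)+I(x_t;a_t|F_t)$.

Average over $1\le t<T$, writing bars for the averages. The boundary terms vanish as $T\to\infty$, because $\alpha^2E_{T-1}\le\mathbb E|x_T|^2$ is bounded. We obtain
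$$\Delta-1\ge\overline{I(a_t;F_t|d_t)}+\frac{\bar\delta}{\sigma^2}+\frac{nD-\bar E}{2D\sigma^2}-o(1).$$
Feasibility gives $nD-\bar E\ge M\bar U/\theta-o(1)$. This proves $\Delta\ge1$, bounds the information and relative entropy terms of the lemma, and gives $\bar U\le C\Delta$.

By (G2), on an enlarged space, $x_t=\hat x_t+\sqrt D\,g+r$, where $g$ is standard Gaussian and independent of $F_{t+1}$, and $\mathbb E|r|^2\le2D\delta_t$. Then
$$\mu_{t+1}=\bar\alpha\hat x_t+\alpha\sqrt D\,g+\alpha r+\beta(u_t-k\hat x_t).$$
The sum of the first two terms has the same law as $\bar\alpha(x_t-r)$ plus independent $\mathcal N(0,(\alpha^2-\bar\alpha^2)DI)$ noise. Let $\omega_t=\mathcal W(\mathrm{law}(\mu_t),\mathcal N(0,(\varsigma-1)I))$. We have $\varsigma-1=\bar\alpha^2\varsigma+(\alpha^2-\bar\alpha^2)D$, and adding common independent noise does not increase $\mathcal W$. Therefore
$$\omega_{t+1}\le|\bar\alpha|\,\omega_t+C\sqrt{\delta_t+U_t}.$$
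The time average of $\omega_t^2$ is thus at most $C\Delta$. Finally, $\mu_t$ is independent of $d_t$. ∎

From now on, $O_2$ denotes a random vector with mean square at most $C\Delta$. Likewise, $O_1$ denotes a random scalar with mean absolute value at most $C\Delta$.

Realize the noise $x-\mu$ as the endpoint of a standard Brownian motion. Let $\xi_s$, $0\le s\le1$, be the resulting path from $\xi_0=\mu$ to $\xi_1=x$. Given $Z$, we have the Markov chain $F-\xi_s-\xi_{s'}-a$ for $s<s'$. With gradients taken in $\xi_s$, define the scores
$$\mathsf p_s=\nabla\ln p(\xi_s|Z),\qquad\mathsf f_s=\nabla\ln p(\xi_s|F)-\mathsf p_s,\qquad\mathsf g_s=\nabla\ln\mathbb P[a|\xi_s,Z].$$
The functions being differentiated are smooth and positive, since they are Gaussian convolutions. We omit the subscript when $s=\frac12$. Put
$$\frac1{D'}=\frac1D-\frac1{\sigma^2},\qquad v=D'\Big(\frac{\hat x}D-\frac y{\sigma^2}\Big),\qquad\varrho=\frac{\varsigma-3/4}{\varsigma-1/2}.$$

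**Lemma 9.** *For $s\in\{\frac14,\frac12,\frac34\}$, both $\mathsf f_s$ and $\mathsf g_s$ have mean zero given $(\xi_s,Z)$, and*
$$\mathsf p_s=\frac{-\xi_s}{\varsigma-1+s}+O_2,\qquad\mathsf p_s+\mathsf f_s=\frac{y-\xi_s}{\sigma^2-1+s}+O_2,\qquad\mathsf g_s=\frac{v-\xi_s}{D'+1-s}+O_2. \tag{12}$$
*There is also a standard Gaussian $g_1$, independent of $(\xi,Z)$, such that*
$$\xi_{1/4}-\varrho\,\xi=\tfrac12\sqrt\varrho\,g_1+O_2. \tag{13}$$

*Proof.* Differentiating the Gaussian convolution gives
$$(1-s)\,\mathsf g_s=\mathbb E[x-\xi_s\mid\xi_s,Z,a]=\mathbb E[x-\xi_s\mid\xi_s,F,a]. \tag{14}$$
Together with (G3), this proves that the conditional means vanish.

We use the following observation repeatedly. Suppose that, given some variable, a pair $(X,Y)$ has mean relative entropy at most $C\Delta$ from a Gaussian law whose covariance is a fixed nonsingular $2\times2$ matrix tensored with $I$. By the chain rule and (G2), $X$ equals the Gaussian conditional mean given $Y$, plus Gaussian noise independent of $Y$ and of the conditioning variable, plus $O_2$. In particular, the true conditional mean equals the Gaussian one plus $O_2$.

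Adding $\mathcal N(0,I/8)$ noise to two laws makes their relative entropy at most four times their original squared Wasserstein distance. By Lemma 8, the observation therefore applies to $(\xi_{1/8},\xi_s)$ and to $(\xi_{1/4},\xi)$ given $Z$. With (G3), this gives the formula for $\mathsf p_s$ and (13). It also applies to $(\mu,\xi_s)$ given $F$, where the relative entropy is $\delta_{\tau-1}$. This gives the second formula in (12).

For the third formula, consider $(x,\xi_s)$ given $(F,a)$. In the reference law, let $x\sim\mathcal N(\hat x,DI)$, and let $\xi_s$ given $x$ have the law it would have if $\mu\sim\mathcal N(y,\alpha^2DI)$. The codeword $a$ is independent of $\xi_s$ given $(x,F)$, so the mean relative entropy is at most $\mathbb E[\delta_\tau+\delta_{\tau-1}]$. The reference density of $x$ given $\xi_s$ is proportional to
$$\mathcal N(x;\xi_s,(1-s)I)\,\frac{\mathcal N(x;\hat x,DI)}{\mathcal N(x;y,\sigma^2I)}.$$
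Its mean is $\xi_s+(1-s)(v-\xi_s)/(D'+1-s)$. Now apply (14). ∎

**Lemma 10.** $\mathbb E|\langle\mathsf f,\mathsf g\rangle|\ge c\sqrt n-C\Delta$.

*Proof.* By (12), $\mathsf f_s=(y-h_s\xi_s)/(\sigma^2-1+s)+O_2$, where $h_s=(\varsigma-\sigma^2)/(\varsigma-1+s)>0$. By the Markov property, $\mathsf f_{1/4}$ has mean zero given $(\xi_{1/4},\xi,Z)$. The conditional mean of $y$ is therefore $h_{1/4}\xi_{1/4}+O_2$. Since $h_{1/2}=\varrho h_{1/4}$, equation (13) gives
$$\mathbb E[\mathsf f\mid\xi_{1/4},\xi,Z]=c_2g_1+e_1,\qquad c_2>0,\quad e_1=O_2.$$

Similarly, $\mathsf g_{3/4}$ has mean zero given $(\xi,\xi_{3/4},Z)$, so the conditional mean of $v$ is $\xi_{3/4}+O_2$. With the standard Gaussian $g_2=2(\xi_{3/4}-\xi)$,
$$\mathbb E[\mathsf g\mid\xi,\xi_{3/4},Z]=c_3g_2+e_2,\qquad c_3>0,\quad e_2=O_2.$$

Given $(\xi,Z)$, the pairs $(F,\xi_{1/4})$ and $(a,\xi_{3/4})$ are independent. So are $(g_1,e_1)$ and $(g_2,e_2)$, if the coupling in (13) uses fresh randomness. Jensen's inequality yields
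$$\mathbb E|\langle\mathsf f,\mathsf g\rangle|\ge c_2c_3\mathbb E|\langle g_1,g_2\rangle|-C\,\mathbb E|e_1|-C\,\mathbb E|e_2|-\mathbb E|e_1||e_2|\ge c\sqrt n-C\Delta. \qquad∎$$

**Lemma 11.** $\mathbb E|\langle\mathsf f,\mathsf g\rangle|\le C\Delta$.

*Proof.* We first record two projection bounds. Let $r=O_2$. Then
$$\begin{aligned}\langle\mathsf g,r\rangle&=O_1&&\text{if $r$ is independent of $a$ given $(\xi,Z)$,}\\ \langle\mathsf f,r\rangle&=O_1&&\text{if $r$ is independent of $F$ given $(\xi,Z)$.}\end{aligned} \tag{15}$$
For a fixed vector $r$, equation (14) and Jensen's inequality bound the conditional mean of $|\langle\mathsf g,r\rangle|$ by $C|r|$. By (G3), $\mathsf f$ is a conditional expectation of $4(\xi_{1/4}-\mathbb E[\xi_{1/4}|\xi,Z])$. By (13), the conditional mean of $|\langle\mathsf f,r\rangle|$ is thus at most $|r|$ times a function of $(\xi,Z)$ with mean square at most $C\Delta$. The Cauchy–Schwarz inequality now gives (15).

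*Step 1: the information density.* Put $s_1=\sigma^2-\frac12$, $s_2=D'+\frac12$, and $\lambda=1/s_1+1/s_2$. By (12),
$$r_1=\mathsf p+\mathsf f-\frac{y-\xi}{s_1}=O_2,\qquad r_2=\mathsf g-\frac{v-\xi}{s_2}=O_2 .$$
Note that $r_1$ does not depend on $a$. The score of $p(\xi|F,a)$ is
$$\mathsf q=\mathsf p+\mathsf f+\mathsf g=-\lambda(\xi-m)+r_1+r_2,\qquad\lambda m=y/s_1+v/s_2 .$$
Since $m$ is a function of $(F,a)$, facts (G1) and (G4) give
$$\begin{aligned}-\ln p(\xi|F,a)&=\text{const}+\tfrac\lambda2|\xi-m|^2+O_1\\&=\text{const}+\frac{|\mathsf q|^2-2\langle\mathsf q,r_1\rangle-2\langle\mathsf q,r_2\rangle}{2\lambda}+O_1 .\end{aligned}$$
By Bayes' rule,
$$\ln\frac{\mathbb P[a|F]}{\mathbb P[a|Z]}=\ln p(\xi|F)+\ln\frac{\mathbb P[a|\xi,Z]}{\mathbb P[a|Z]}-\ln p(\xi|F,a).$$
The left side is $O_1$ by Lemma 8 and (G4). Also $\langle\mathsf g,r_1\rangle=O_1$ by (15). Expanding $|\mathsf q|^2$, we find functions $\phi_1,\phi_2$ such that
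$$\langle\mathsf f,\mathsf g\rangle=\phi_1(\xi,Z,F)+\phi_2(\xi,Z,a)+X(a,F)+O_1,\qquad X(a,F)=\langle\mathsf q,r_2\rangle. \tag{16}$$

*Step 2: $X$ hardly depends on $F$.* Given $(\xi,Z)$, draw a copy $F'$ of $F$ independently of $(F,a)$. Let $\mathsf f',y',v',r_2'$ be the corresponding quantities for $(F',a)$. The density of $\xi$ given $(a,F,F')$ is proportional to
$$p(\xi|F)\,p(\xi|F')\,\mathbb P[a|\xi,Z]/p(\xi|Z).$$
By (12), its score is
$$\mathsf s=\mathsf p+\mathsf f+\mathsf f'+\mathsf g=-\lambda_2\xi+\frac{y+y'}{s_1}+\frac v{s_2}+O_2,\qquad\lambda_2=\frac2{s_1}+\frac1{s_2}-\frac1{\varsigma-1/2}>0 .$$
By (G1) and (G2), $\mathsf s=\sqrt{\lambda_2}\,g+O_2$ for a standard Gaussian $g$ independent of $(a,F,F')$. The vector $r_2-r_2'=(v'-v)/s_2$ is $O_2$ and is a function of $(a,F,F')$. Hence $\langle\mathsf s,r_2-r_2'\rangle=O_1$. Applying (15) to the two remaining terms,
$$X(a,F)-X(a,F')=\langle\mathsf s,r_2-r_2'\rangle-\langle\mathsf f',r_2\rangle+\langle\mathsf f,r_2'\rangle=O_1. \tag{17}$$

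*Step 3: an alternating sum.* Given $(\xi,Z)$, also draw an independent copy $a'$ of $a$, with score $\mathsf g'$. Add (16) for $(a,F)$ and $(a',F')$, and subtract it for $(a,F')$ and $(a',F)$. The terms $\phi_1$ and $\phi_2$ cancel, and (17) bounds the terms $X$. Thus
$$\langle\mathsf f-\mathsf f',\ \mathsf g-\mathsf g'\rangle=O_1 .$$
The conditional mean of the left side given $(\xi,Z,F,a)$ is $\langle\mathsf f,\mathsf g\rangle$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 7.* Lemmas 10 and 11 give $\Delta\ge c\sqrt n$. If the policy's rate is at most $\mathcal R+n$, then (3) shows that it is at least $\mathcal R+\Delta-O(\ln n)$. This proves the lower bound for large $n$. ∎

## V. Conclusion

A single fixed map from states to prefix-free codewords attains the DI bound up to a square-root term and logarithmic corrections. For the plants in Theorems 6 and 7, every memoryless encoder pays a square-root term, whereas encoders with memory pay at most a logarithm. In the regime of Theorem 6, shared randomness, a clock, and the removal of prefix constraints together do not change its leading constant.

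Several questions remain open. At fixed resolution our bounds differ by a factor of order $\sqrt{\ln n}$; we expect the upper bound to have the correct order but have not proved it. The lower bounds cover the two stated families, and we do not claim them for all plants. Finally, the encoder of Theorem 1 comes from a random selection of codebooks, and we do not know an efficiently decodable encoder with the same rate.
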